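# When Are Innovation Bandits Risk-Seeking? A Critical Age for the Gittins Index under Wright's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A technology can be abandoned when its cost rises, and this option has been taken to make optimal innovation portfolios risk-seeking. We ask when the Gittins index of a technology actually increases with volatility. In the model, log cost follows Wright's law with exponent $\omega$ plus Brownian noise of volatility $\sigma$. Demand $D$ is constant, the discount rate satisfies $2\alpha>\sigma^2$, and $\sigma$ is varied at a fixed median cost path. The answer depends on the age $z=\alpha Z/D$, where $Z$ is cumulative deployment. For each $\omega$ we find a critical age $z^*(\omega)<1$. At small volatility, the index strictly decreases in $\sigma$ below this age and strictly increases above it. Beyond small volatility, the index increases whenever $(\alpha-\sigma^2/2)Z\ge D$, or whenever current cost is at most twice the break-even cost. Both constants are best possible. The index increases over the whole volatility range if $z\ge\min\{\omega,5\}$, and decreases over the whole range if $z<1$ is fixed and $\omega$ is large. Young technologies can therefore call for risk-averse investment by a risk-neutral investor.

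## 1 Introduction

An investor faces two technologies with the same cost, deployment and learning rate. One has a more volatile cost. Which should be funded first?

Volatility has two effects. Since noise acts on log cost, it raises expected cost. It also makes the option to switch more valuable. The paper *Innovation Bandits* (2025), henceforth IB, formulates this allocation problem as a Multi-Armed Bandit and computes its Gittins index numerically. From these computations it concludes that the option prevails, so that optimal investment is risk-seeking. This is a central message of IB and underlies its policy advice on emerging technologies.

We prove that conclusion for mature technologies and show that it can fail for young ones. Early in a technology's life, learning moves it quickly away from the point at which it would be abandoned. The exit option is then worth little. Learning later slows, so the technology still has a long stream of costs for volatility to inflate.

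### 1.1 Related Literature on Volatility and Stopping

For Brownian motion with constant drift, the index formula of Karatzas (1984) increases with volatility; see also Hongler and Rivier (2023). Yao (2006) and Piray (2026) prove monotonicity results for Gaussian Bayesian bandits. Alvarez (2003) gives comparative statics for time-homogeneous stopping problems. These results rest on explicit formulas, convexity or randomization. In our setting, volatility lowers the value of a technology far from the stopping boundary, so a global comparison of value functions cannot work. Milazzo (2024) treats time-dependent drift, but studies monotonicity of the boundary in time.

The closest economic precursor is Majd and Pindyck (1989). They find numerically that price uncertainty can lower the value of moving down a learning curve. Their price also moves while the firm is idle, which creates a reason to wait that is absent here. In other stopping models, Kwon (2010) finds a reversed volatility effect, and Ekström and Vaicenavicius (2016) observe that boundaries for different volatilities can cross. We know of no earlier theorem on the sign of the effect under Wright's law.

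### 1.2 Summary of Contributions

First, we compute the small-volatility correction to the index and show that it changes sign at exactly one age. Second, we prove risk-seeking at large volatilities under explicit conditions, two of which have optimal constants. Third, we show that risk aversion occurs at every admissible volatility for suitable technologies.

The main tool is a barrier built from $p\log(1/p)$, where $p$ is the expected discount factor at abandonment. It determines the sign of the volatility effect at the free boundary even though the sign differs elsewhere. We do not locate the exact switching age at intermediate volatilities.

### 1.3 Outline

Section 2 gives the model and Section 3 the results. Section 4 applies them to light vehicles, and Section 5 discusses their scope. Proofs are in Appendix B.

## 2 A portfolio problem with endogenous rewards

### 2.1 Technology Cost Evolution

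We use the continuous-time version, due to IB, of the experience curve in Lafond et al. (2018). A technology has current cost $C>0$ and cumulative deployment $Z>0$. After $s$ further years of production, its unit cost is

$$C(s)=C\,(1+Ds/Z)^{-\omega}e^{\sigma B_s},\tag{1}$$

where $\omega>0$ and $B$ is a standard Brownian motion. An idle technology does not evolve.

### 2.2 Objective Function

The investor divides demand among independent technologies to minimize expected cost discounted at rate $\alpha$. We call $\sigma\ge0$ *admissible* if $\sigma^2<2\alpha$. This is the assumption in IB that keeps the expected net present cost (ENPC) finite. Set

$$z=\alpha Z/D,\qquad a=\sigma^2/(2\alpha)\in[0,1),\qquad \beta=1-a.$$

The *age* $z$ is past production divided by discounted future demand.

## 3 Risk Attitudes of Index Strategies

### 3.1 The Gittins Index

It is optimal to fund a technology with the highest Gittins index (El Karoui and Karatzas, 1994, Theorem 8.1, as applied in IB). Measure time in units of $1/\alpha$. The retirement formulation of Whittle (1980) then gives the index as $M=-CR(z,a)/\alpha$, where

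$$R(z,a)=\inf_{\tau>0}r_\tau(z,a),\qquad r_\tau(z,a)=\frac{E\int_0^\tau e^{-s}(1+s/z)^{-\omega}e^{\sqrt{2a}B_s}\,ds}{E[1-e^{-\tau}]},\tag{2}$$

and $\tau$ ranges over stopping times. We call $CR$ the *break-even cost*: the technology is preferred to any safe alternative with a higher unit cost.

The index is *risk-seeking* on an interval of volatilities if $M$ strictly increases in $\sigma$ there, with all other parameters fixed. It is *risk-averse* if $M$ strictly decreases. In the latter case, the optimal strategy starts with the less volatile of two otherwise identical technologies.

### 3.2 The Critical Age

Without noise, cost only falls and $\tau=\infty$ is optimal. Hence $R(z,0)=A(z)$, where

$$A(z)=\int_0^\infty e^{-s}(1+s/z)^{-\omega}ds=z^\omega e^z\,\Gamma(1-\omega,z).$$

Define

$$\kappa(z)=1/A(z)-1,\qquad T(z)=1-\omega+z\kappa(z).$$

Here $\kappa$ is the rate at which the riskless break-even cost falls, and $T$ is the mean date of the discounted cost stream.

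**Theorem 1.** *For every $\omega>0$, the equation $T(z)\kappa(z)=1$ has exactly one solution $z^*(\omega)$, and $0<z^*(\omega)<\min\{1,\omega\}$. For fixed $\omega$ and $z$, as $a\to0$,*

$$\log R(z,a)=\log A(z)+a\left(T(z)-\frac1{\kappa(z)}\right)+O(a^2).\tag{3}$$

*On some interval $[0,\sigma_0]$, with $\sigma_0>0$ depending on the parameters, the index is risk-averse if $z<z^*(\omega)$ and risk-seeking if $z>z^*(\omega)$.*

*Proof.* See Appendices B.1 and B.5. ∎

In (3), $aT$ is the increase in log expected cost and $a/\kappa$ is the value of the exit option.

### 3.3 Mature Technologies

**Theorem 2.** *The index is risk-seeking on any interval of admissible volatilities throughout which one of the following holds:*

*(a) $z\ge\min\{\omega,5\}$, or $\omega>5$ and $z\ge1+3/(\omega-5)$;*

*(b) $(\alpha-\sigma^2/2)Z\ge D$;*

*(c) $R\ge1/2$.*

*Proof.* See Appendix B.4. ∎

Condition (a) does not involve $\sigma$, so it covers the whole admissible range. Conditions (b) and (c) take the same form for every learning exponent.

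### 3.4 Young Technologies

**Theorem 3.** *(a) Fix $z\ne1$. For all sufficiently large $\omega$, the index is risk-averse on the whole admissible range if $z<1$, and risk-seeking on the whole admissible range if $z>1$.*

*(b) Fix $a\in(0,1)$. As $z\to0$ and $\omega\to1$ with $\omega\le1$,*

$$z^{-\omega}\big(R(z,a)-R(z,0)\big)\to\log\frac1{1-a}.$$

*Proof.* See Appendix B.6. ∎

In the limit (b), the exit option vanishes and volatility is penalized exactly as under the ENPC rule.

**Corollary 4.** *For any admissible $\sigma_1<\sigma_2$, there are $\omega<1$ and $z>0$ for which the index is strictly higher at $\sigma_1$. Moreover, Theorem 2 fails if $D$ in (b) is replaced by $cD$ with $c<1$, or if $1/2$ in (c) is replaced by a smaller number.*

*Proof.* The first claim follows from Theorem 3(b). For condition (b), take $c<z<1$, large $\omega$ and small $\sigma$, and apply Theorem 3(a). For condition (c), note that $T>1-\omega$, so for $\omega<1$,

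$$R(z^*,0)=\frac{T}{1+T}>\frac{1-\omega}{2-\omega}.$$

Apply Theorem 1 with small $\omega$ and $z$ slightly below $z^*$. ∎

## 4 Application to Light Vehicle Investments

Table 1 lists rounded numerical roots of $T\kappa=1$. They are not used in any proof.

**Table 1: Critical ages.**

| $\omega$ | 0.15 | 0.3 | 0.421 | 1 | 2 |
|---|---|---|---|---|---|
| Median cost decline per doubling | 10% | 19% | 25% | 50% | 75% |
| $z^*(\omega)$ | 0.0029 | 0.031 | 0.065 | 0.24 | 0.46 |
| Years of demand at $\alpha=1\%$ | 0.29 | 3.1 | 6.5 | 24 | 46 |

For U.S. battery-electric vehicles, IB uses $\omega=0.421$, $D=15.6$ million and $\alpha=1\%$. The critical deployment is then about 100 million vehicles, far above the stock in that calibration. The index of this technology is therefore not increasing in volatility: a small amount of noise lowers it. Theorem 2(a) guarantees risk-seeking at all admissible volatilities from about 660 million vehicles onward.

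The calibrated volatility $\sigma=0.103$ gives $a\approx0.53$, which is not small. We do not determine the sign at that point, and we do not dispute the simulations in IB.

## 5 Discussion

### 5.1 What Produces Risk Aversion

Two features are needed. The first is that volatility varies at a fixed median, as it does in (1) and in IB. At a fixed mean, with noise factor $e^{\sigma B_s-\sigma^2s/2}$, the index never decreases in $\sigma$. The investor can ignore an added independent noise when deciding to stop, which leaves the ratio in (2) unchanged.

The second is that learning slows down. If the median instead decays as $e^{-\mu s}$ with $\mu\ge0$, the formula of Karatzas (1984) gives $1/R=1+(\mu+\sqrt{\mu^2+4a})/2$. That index is risk-seeking at every volatility, even at a fixed median.

### 5.2 Public Policy Implications

Within this model, a general preference for volatile technologies is justified once deployment is large enough. By Theorem 2(c), risk aversion arises only for technologies worth funding at more than twice the cost of a safe alternative. Such technologies are natural candidates for early deployment support.

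### 5.3 Opportunities for Future Work

We conjecture that $z\ge z^*(\omega)$ implies risk-seeking at every admissible volatility. This would replace the constant 5 in Theorem 2(a) by 1, the smallest value that Theorem 3(a) allows.

## 6 Conclusion

The risk attitude of the Gittins strategy under Wright's law depends on a technology's age. At small volatility, it changes once, at the root of $T\kappa=1$. In the limit of fast learning, it changes at $Z=D/\alpha$ for all admissible volatilities.

## A Model Assumptions

| Name | Description |
|---|---|
| Costs | Independent, following (1) with known parameters, and frozen when idle |
| Demand | Constant, with perfect substitutes and no switching costs |
| Objective | Expected cost discounted at rate $\alpha$, with $\sigma^2<2\alpha$ |
| Comparison | $\sigma$ varies with $C,Z,D,\omega,\alpha$ fixed |

## B Proofs

### B.1 The riskless technology

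Let $S>0$ have density proportional to $e^{-s}(z+s)^{-\omega}$. Then $Y=S/z$ has density proportional to $e^{-zu}(1+u)^{-\omega}$. Integration by parts gives

$$\kappa=E\frac{\omega}{z+S},\qquad ES=1-E\frac{\omega S}{z+S}=T\in(0,1).$$

Differentiating in $z$ gives

$$\frac{A'}{A}=\frac{1-T}{z},\qquad T'=-\operatorname{Cov}\Big(S,\frac{\omega}{z+S}\Big)=T(1+\kappa)-1>0.\tag{B1}$$

Both $A/z=\int_0^\infty e^{-zu}(1+u)^{-\omega}du$ and $T/z=EY$ decrease. Since also $T'=EY-z\operatorname{Var}Y$,

$$\Delta:=T\kappa-1=(1-z)EY-z\operatorname{Var}Y.\tag{B2}$$

By (B1),

$$\Delta'=\Big(1+\kappa-\frac{1-T}{z}\Big)\Delta+\frac{z+T^2-1}{z}.$$

The last term changes sign once, from negative to positive, at some $z_1\in(0,1)$. After multiplication by a positive integrating factor, $\Delta$ therefore strictly decreases before $z_1$ and strictly increases after it. Since $T\kappa<\omega/z$, we have $\Delta<0$ for $z\ge\omega$, and hence for all $z\ge z_1$.

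Near zero, $\Delta>0$:

- If $\omega<1$, then $T>1-\omega$ and $\kappa\to\infty$.
- If $\omega=1$, then $T\kappa=z\kappa^2\to\infty$, because $A=O(z\log(1/z))$.
- If $\omega>1$, then $T\kappa>(\omega-1)EY$. Here $EY\to1/(\omega-2)$ for $\omega>2$, and $EY\to\infty$ otherwise.

So $\Delta$ has a unique zero $z^*<\min\{1,\omega\}$, and is positive before it and negative after it.

From now on, $a\in(0,1)$. Define

$$\kappa_a(t)=\beta\kappa(\beta t),\qquad \nu=\beta+\kappa_a,\qquad T_a(t)=T(\beta t)/\beta.$$

The facts above show that $\kappa_a$, $\nu$ and $T_a/t$ decrease, that $t\nu$ increases, and that

$$\frac{\omega-1}{t}<\kappa_a<\frac\omega t,\qquad T_a'=T_a\nu-1>0,\qquad T_a<\frac1\beta.\tag{B3}$$

### B.2 The stopping problem

Let $X_s=x+\sqrt{2a}B_s$, $F(t,x)=t^{-\omega}e^x$ and $\mathcal L=\partial_t+a\partial_{xx}-1$. Functions inside time integrals are evaluated at $(t+s,X_s)$. Put

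$$v(t,x)=\sup_\tau E\int_0^\tau e^{-s}(1-F)\,ds,\qquad K(t)=\frac1{R(t,a)}-1.$$

Then $v>0$ exactly when $F<1+K$. The cost of never stopping is $E\int_0^\infty e^{-s}F\,ds=F/\nu$.

We first bound $K$ using the constant-drift solution with time-dependent parameters, in the spirit of the tangent approximation for boundary crossing (Lerche, 1986).

**Lemma 5.** *Let $\bar K:[z,\infty)\to(a,\infty)$ be $C^1$ and nonincreasing, with*

$$\frac\omega t+\frac{\bar K'}{1+\bar K}\le\bar K-\frac a{\bar K}.\tag{B4}$$

*Then $K\le\bar K$ on $[z,\infty)$.*

*Proof.* Set $\lambda=\bar K/a>1$ and $y=\omega\log t+\log(1+\bar K)-x$, so that $F=(1+\bar K)e^{-y}$. Let $V(y,\lambda)=P(\mathbf e_1+\mathbf e_2/\lambda\le y)$ for independent standard exponentials $\mathbf e_1,\mathbf e_2$. This function is $C^1$ and nondecreasing in both arguments. It vanishes for $y\le0$. For $y>0$,

$$V=1-\frac{\lambda e^{-y}-e^{-\lambda y}}{\lambda-1},\qquad aV_{yy}+\Big(\bar K-\frac a{\bar K}\Big)V_y-V=F-1.$$

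By (B4) and $\lambda'\le0$, the function $\bar v(t,x)=V(y,\lambda(t))$ satisfies $\mathcal L\bar v\le F-1$ for $y>0$. For $y<0$, we have $\mathcal L\bar v=0\le F-1$. Itô's formula applies because $V$ is $C^1$ with piecewise continuous $V_{yy}$, and gives $v\le\bar v$. Thus $v=0$ where $F=1+\bar K$. ∎

A large constant $\bar K$ shows that $K$ is finite. In (2), bound the learning factor by 1 and stop when $B$ first reaches a level $\varepsilon\downarrow0$. This gives $R\le1/(1+\sqrt a)$, so $K\ge\sqrt a$.

By (2), $R$ is nondecreasing in $t$ and $t^{-\omega}R$ is nonincreasing. So $K$ is nonincreasing, and the boundary

$$g(t)=\omega\log t+\log(1+K(t))$$

is nondecreasing with Lipschitz constant $\omega/t$ on $[t,\infty)$. Let $\mathcal C=\{x<g(t)\}$ and $\mathcal C_z=\mathcal C\cap\{t\ge z\}$.

The function $v$ is locally Lipschitz. We use two standard facts for continuous value functions (Peskir and Shiryaev, 2006, Sections 2.2 and 7.1). The exit time $\tau$ from $\mathcal C$ is optimal, and $v$ is a smooth solution of $\mathcal Lv=F-1$ in $\mathcal C$. Here $\tau<\infty$ almost surely, since $g$ grows at most logarithmically.

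We also use Dynkin's formula in the form

$$U(t,x)=E[e^{-\tau}U(t+\tau,X_\tau)]-E\int_0^\tau e^{-s}\mathcal LU\,ds.$$

By localization, it holds when $U$ is bounded and $C^{1,2}$ on $\mathcal C_z$, continuous up to the boundary, and $\mathcal LU$ is bounded on one side.

Define

$$p=Ee^{-\tau},\qquad W=E\int_0^\tau e^{-s}F\,ds,\qquad \Lambda=\frac{ap_x}{p},\qquad \xi=\log\frac1p.$$

**Lemma 6.** *In $\mathcal C$, and for $t'>t$:*

$$\mathcal Lp=0,\qquad \mathcal LW=-F,\qquad W_x=W-p_x,\tag{B5}$$

$$\Lambda p=E[e^{-\tau}K(t+\tau)],\qquad \sqrt a\le\Lambda\le K(t),\tag{B6}$$

$$F-\nu W=\nu(t)\,E\Big[e^{-\tau}\frac{1+K(t+\tau)}{\nu(t+\tau)}\Big]\ge(1+\Lambda)p,\tag{B7}$$

$$g(t')-g(t)\ge\int_t^{t'}\kappa_a,\qquad t'(1+K(t'))\ge t(1+K(t)),\tag{B8}$$

$$\frac{1+K}{\nu}=1+\int_0^\infty e^y\,p(t,g(t)-y)\,dy,\qquad \kappa_a\le K-\frac aK\le\frac\omega t.\tag{B9}$$

*Proof.* We have $v=1-p-W$, so $0\le W\le1-p$. Freeze $\tau$ as a stopping time of $B$ and vary the starting point. The resulting payoff touches $v$ from below, so

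$$v_x=-W,\qquad v_t=E\int_0^\tau e^{-s}\frac{\omega F}{t+s}\,ds\in\Big[0,\frac{\omega W}{t}\Big].$$

Together with $\mathcal Lv=F-1$, this gives (B5) and

$$F=v_t+ap_x+p+\beta W.\tag{B10}$$

As the starting point approaches the boundary, $\tau\to0$ in probability because $g$ is locally Lipschitz. Hence $p\to1$, $W\to0$ and $v_t\to0$. By (B10), $ap_x$ is bounded on $\mathcal C_z$ and has boundary value $K$. Dynkin's formula gives (B6).

The equality in (B7) is the strong Markov property applied to the cost of never stopping. The inequality holds because $\nu$ decreases.

Combining (B7) and (B10) gives $v_t+\kappa_av_x\ge0$. So $v$ is nondecreasing along curves $\dot x=\kappa_a(t)$, and such curves cannot leave $\mathcal C$. This proves the first part of (B8). The second follows from $\kappa_a>(\omega-1)/t$.

For (B9), put $y=g(t)-x$. By (B5), $\partial_y[e^y(W+p)]=e^yp$. By (B6), $e^{-Ky/a}\le p\le e^{-y/\sqrt a}$. As $y\to\infty$, we have $e^yp\to0$, and $e^yW\to(1+K)/\nu$ by monotone convergence. This proves the identity.

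The lower bound on $p$ now gives $(1+K)/\nu\ge K/(K-a)$, which rearranges to $K-a/K\ge\kappa_a$. The remaining bound is Lemma 5 with constant $\bar K$. ∎

The identity in (B9) is a form of the representation of value through the running extremum of the index (El Karoui and Karatzas, 1994; Bank and El Karoui, 2004).

For smooth $\psi$, (B5) gives $\mathcal L\psi(p)=p\psi'-\psi+p^2\psi''\Lambda^2/a$. In particular, for $0<\theta<1$ and $\Phi=(p^\theta-p)/(1-\theta)$,

$$\mathcal L(p\xi)=-p\Big(1+\frac{\Lambda^2}a\Big),\qquad \mathcal L\Phi=-p^\theta\Big(1+\frac{\theta\Lambda^2}a\Big).\tag{B11}$$

### B.3 The derivative in volatility

For the process started at $(z,x)\in\mathcal C$, write

$$\langle\psi\rangle=\frac{1}{1-p(z,x)}\,E\int_0^\tau e^{-s}\psi\,ds.$$

**Lemma 7.** *The function $R(z,\cdot)$ is locally Lipschitz in $\sqrt a$ on $[0,1)$. As $x\uparrow g(z)$, we have $W/(1-p)\to1$. Wherever $R$ is differentiable in $a>0$,*

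$$\eta:=-\partial_a\log R=\lim_{x\uparrow g(z)}\langle p_x-W\rangle.$$

*Proof.* For any stopping time $\tau'$ and $0<\vartheta<\sqrt2$, Itô's formula and $\cosh\ge1$ give

$$(1-\vartheta^2/2)\,E\int_0^{\tau'}e^{-s}\cosh(\vartheta B_s)\,ds\le E[1-e^{-\tau'}].$$

So the first two derivatives of $r_{\tau'}$ in $\sqrt a$ are bounded on compact subsets of $[0,1)$, uniformly in $\tau'$. This proves the Lipschitz claim.

Now freeze the optimal $\tau$ from $(z,x)$. We have $FR\le Fr_\tau=W/(1-p)\le1$, and $FR\to1$. Hence $r_\tau\to R$ and $W/(1-p)\to1$.

Apply Dynkin's formula to $(t,x')\mapsto(x'-x)W(t,x')$. Its linear growth is harmless because $\sup_se^{-s}|B_s|$ is integrable. The function vanishes at the start and on the boundary, so $\langle(X-x)F\rangle=2a\langle W_x\rangle$. Therefore

$$F\,\partial_ar_\tau=\frac{\langle(X-x)F\rangle}{2a}=\langle W-p_x\rangle.$$

Let $\ell$ be a limit point of $\partial_ar_\tau$ as $x\uparrow g(z)$. The uniform bound on second derivatives gives

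$$R(z,a')\le R(z,a)+\ell(a'-a)+O((a'-a)^2).$$

At a point of differentiability, this forces $\ell=\partial_aR$. ∎

It thus suffices to find the sign of $\eta$ wherever it exists. Positive $\eta$ means risk-seeking.

**Lemma 8.** *Let $U$ be bounded and $C^{1,2}$ on $\mathcal C_z$, and vanish continuously on the boundary. Suppose that $U(z,x)/(1-p(z,x))\to0$ as $x\uparrow g(z)$, and that $\varphi:=\mathcal LU+p_x-W>0$ on $\mathcal C_z$. Then $\eta>0$.*

*Proof.* Dynkin's formula gives $\langle p_x-W\rangle=U/(1-p)+\langle\varphi\rangle$. Put $y=g(z)-x\le1$. By (B6), $1-p\le K(z)y/a$.

Since $g$ is nondecreasing, $\tau$ is at least the first passage time of the constant level $g(z)$. By the reflection principle, the density of $X_s$ killed at that level is at least a constant times $y$ on the set $s\in[1,2]$, $X_s\in[g(z)-2,g(z)-1]$. The continuous function $\varphi$ has a positive minimum there. Hence $\liminf\langle\varphi\rangle>0$. ∎

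### B.4 Proof of Theorem 2

**First barrier.** Define $\theta\in(0,1)$ by $\theta(1+\theta)=a$. We claim that

$$K(z)\le1+\theta\quad\Longrightarrow\quad\eta>0.\tag{B12}$$

Under this hypothesis, $\Lambda\le1+\theta=a/\theta$ on $\mathcal C_z$. Using $\partial_p\Phi+1=\theta\Phi/p$ and (B5),

$$\partial_x\big[e^{-x}(\Phi-W)\big]=e^{-x}\Phi\,(\theta\Lambda/a-1)\le0.$$

Since $\Phi-W$ vanishes on the boundary, $\Phi\ge W$.

Take $U=(p\xi-\Phi)/(1-\theta^2)$. Both $p\xi$ and $\Phi$ are asymptotic to $1-p$ at the boundary. By (B11) and $p^\theta=p+(1-\theta)\Phi$,

$$\varphi=\frac{\Lambda p}{a}\Big(1-\frac{\Lambda}{1+\theta}\Big)+\frac{\theta}{1+\theta}\Big(\frac{\Lambda^2}{a}-1\Big)\Phi+(\Phi-W).$$

All three terms are nonnegative. The first two cannot both vanish, because $\sqrt a<1+\theta$. Lemma 8 proves (B12).

Condition (c) says $K(z)\le1$, so it is covered. If $z\ge\omega$, the constant $\bar K=1+\theta$ satisfies (B4), whose right side then equals 1. So this case of (a) is covered too.

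**Second barrier.** Suppose $\rho>0$ is bounded and $C^1$ on $[z,\infty)$, with

$$\rho'>0,\qquad 1+\rho'\le\rho\nu,\qquad K\le a+1/\rho.\tag{B13}$$

Take $U=\rho(t)(p\xi-W)$. By (B5) and (B11),

$$\varphi=\frac{\Lambda p}{a}\big[1-\rho(\Lambda-a)\big]+\Big(\rho\big[F-(1+\Lambda)p\big]-(1+\rho')W\Big)+\rho'p\xi.$$

The first term is nonnegative by (B6), the second is nonnegative by (B7), and the third is positive. Lemma 7 gives $U/(1-p)\to0$, so Lemma 8 gives $\eta>0$. It remains to choose $\rho$.

*Condition (a) with $\omega>5$.* Put $w=(\omega-2)/t$ and $\rho=1/(\beta+w)$. Then $0<\rho'\le\rho/t$, and $\nu\ge1/\rho+1/t$ by (B3). This gives the first two conditions in (B13).

For the third, apply Lemma 5 to $\bar K=a+1/\rho=1+w$. Since $a<1$, (B4) follows from

$$\frac1t\cdot\frac{4+w}{2+w}\le\frac{w}{1+w},\qquad\text{equivalently}\qquad\frac{(4+w)(1+w)}{2+w}\le\omega-2.$$

The last fraction is at most $\min\{2+3w/2,\;3+w\}$. The first of these bounds suffices when $t\ge5$. The second suffices when $t\ge1+3/(\omega-5)$.

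*Condition (b).* Here $\beta t\ge1$ for all $t\ge z$. Take $\rho=T_a$, which satisfies the first two conditions in (B13) by (B3). Put

$$h=\frac1{T(\beta t)}>1,\qquad \bar K=a+\beta h>1,\qquad d=h-\kappa(\beta t),\qquad q=\frac{\beta h}{1+\bar K}<1.$$

We have $d>0$ because $\beta t>z^*$. The definition of $T$, the bound $\beta t\ge1$ and (B1) give

$$\frac\omega t\le\beta\Big(h-d+1-\frac1h\Big),\qquad \frac{\bar K'}{1+\bar K}=-\beta q(1-d).$$

Also,

$$\bar K-\frac a{\bar K}=\beta\Big(h+\frac{a(h-1)}{\bar K}\Big).$$

Since $d(1-q)>0$, (B4) follows from $1-1/h-q\le a(h-1)/\bar K$. Multiplying by $\bar K$ and using $q\bar K=\beta h-q$ turns this into

$$q-\beta\le a(h-1)^2/h.$$

If $h\le2$, then $q\le\beta h/2\le\beta$. If $h\ge2$, then

$$q-\beta=\frac{\beta(h-1-\bar K)}{1+\bar K}\le\frac{h-\bar K}{2}=\frac{a(h-1)}2\le\frac{a(h-1)^2}{h}.$$

Lemma 5 now gives the third condition in (B13). ∎

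### B.5 Proof of Theorem 1

Write $K=K(z)$ and, outside $\langle\cdot\rangle$, $T_a=T_a(z)$. Put

$$k=\kappa_a(z+1),\qquad \delta=\frac{352\,(1+K)\,a^2}{zk^4}.$$

**Lemma 9.** *Wherever $\eta$ exists,*

$$-\frac{a+2K\delta}{K^3}\le\eta-\Big(\frac1K-T_a\Big)\le\frac{aT_a(1+K)}{K^2}+\delta\Big(\frac1a+3T_a+\frac{2T_a}K\Big).$$

*Proof.* Let $\mu_j=E[\tau^je^{-\tau}]/(1-p)$ and $c=k/\sqrt{2a}$. By (B8), $B_\tau\ge c\min\{\tau,1\}$. Optional stopping for the positive martingales $e^{cB_s-c^2s/2}$ and $e^{-s/2}\cosh B_s$ gives

$$E[e^{c^2\tau/2}-1;\ \tau\le1]\le P(\tau>1)\le2(1-p),$$

$$(\cosh c-1)\,E[e^{-\tau/2};\ \tau>1]\le1-Ee^{-\tau/2}\le1-p.$$

Now use $e^u-1\ge u^2/2$, $\cosh c-1\ge c^4/24$ and $\tau^2e^{-\tau/2}\le3$. We obtain $\mu_2\le88/c^4$, that is, $(1+K)\mu_2/z\le\delta$.

*The term $\langle p_x\rangle$.* The Markov property, (B6) and (B8) give $\langle p\rangle=\mu_1$ and

$$0\le\langle p(K-\Lambda)\rangle=\frac{E[\tau e^{-\tau}(K-K(z+\tau))]}{1-p}\le\frac{(1+K)\mu_2}{z}\le\delta.$$

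By (B11) and Dynkin's formula,

$$\mu_1+\frac{\langle p\Lambda^2\rangle}{a}=\frac{p\xi}{1-p}.$$

The right side is at most 1 and tends to 1 at the boundary. Since $K^2-\Lambda^2\le2K(K-\Lambda)$, it follows that

$$K^2\mu_1\le a+2K\delta.\tag{B14}$$

Writing $K\Lambda=\Lambda^2+\Lambda(K-\Lambda)$ also gives

$$\frac1K\Big(\frac{p\xi}{1-p}-\mu_1\Big)\le\langle p_x\rangle\le\frac1K+\frac\delta a.\tag{B15}$$

*The term $\langle W\rangle$.* By (B3) and (B5), $\mathcal L(T_aW)=-W-T_a(F-\nu W)$. Hence

$$\langle W\rangle=\frac{T_aW}{1-p}-\langle T_a(F-\nu W)\rangle.$$

Since $T_a/t$ decreases and $t\nu$ increases, for $s\le\tau$ we have

$$T_a(z+s)\,\frac{\nu(z+s)}{\nu(z+\tau)}\le T_a(z)\Big(1+\frac\tau z\Big).$$

So (B7) and the Markov property give

$$0\le\langle T_a(F-\nu W)\rangle\le T_a(1+K)\Big(\mu_1+\frac{\mu_2}z\Big)\le T_a\big((1+K)\mu_1+\delta\big).$$

Combine this with (B14) and (B15), let $x\uparrow g(z)$, and apply Lemma 7. ∎

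Now fix $\omega$ and $z$, and let $a\to0$. By Lemma 7, $K\to\kappa(z)>0$. Also $k\to\kappa(z+1)>0$, $T_a=T+O(a)$ and $\delta=O(a^2)$. Lemma 9 gives $\eta=1/K-T+O(a)$ almost everywhere.

In particular, $\eta$ is bounded, so $K=\kappa+O(a)$. Thus

$$\eta=1/\kappa-T+O(a)=-\Delta/\kappa+O(a).$$

Integration gives (3). The sign of $\Delta$, found in B.1, gives the monotonicity claims. ∎

### B.6 Proof of Theorem 3

*Part (a).* The case $z>1$ follows from Theorem 2(a). Fix $z<1$ and let $\omega\to\infty$. All estimates below are uniform in $a\in(0,1)$.

By (B3) and (B9),

$$\frac{\omega-1}{z}\le\kappa_a\le K\le1+\frac\omega z,\qquad k\ge\frac{\omega-1}{z+1}.$$

Hence $\delta/a=O(\omega^{-3})$.

Let $Y$ be the variable of B.1 at age $\beta z$, so that $T_a=zEY$. It is stochastically smaller than a variable with density $(\omega-1)(1+u)^{-\omega}$. Thus $EY=O(\omega^{-1})$ and $EY^2=O(\omega^{-2})$. On the other hand, $T_a\nu>1$ gives $EY>1/(z+\omega)$.

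In the upper bound of Lemma 9, the terms $1/K$ and $(1+K)/K^2$ only increase when $K$ is replaced by $\kappa_a$. Using (B2) at age $\beta z$,

$$\begin{aligned}\kappa_a\eta&\le1-T_a\kappa_a+aT_a+O(\omega^{-2})\\&=-(1-\beta z)EY+az\,EY+O(\omega^{-2})\\&\le-\frac{1-z}{z+\omega}+O(\omega^{-2}).\end{aligned}$$

This is negative for large $\omega$.

*Part (b).* Put

$$N_a(t)=\frac{t^{-\omega}}{\nu(t)}=\int_0^\infty e^{-\beta s}(t+s)^{-\omega}ds,$$

so that $-N_a'/N_a=\kappa_a$. In the stated limit, $n:=N_a(z)\to\infty$. Since $\omega\le1$, we have $(t+s)^{-\omega}\le1+1/(t+s)$. Dominated convergence gives

$$n-z^{-\omega}R(z,0)\to\int_0^\infty\frac{e^{-\beta s}-e^{-s}}{s}\,ds=\log\frac1\beta.$$

By (B9), $z^{-\omega}R(z,a)=n/(1+J)$, where $J=\int_0^\infty e^yp(z,g(z)-y)\,dy$. It remains to show that $nJ\to0$.

Let $s_0=n^{-4}$ and $G=g(z+s_0)-g(z)$. By (B8),

$$e^{-G}\le\frac{N_a(z+s_0)}{n}=O\Big(\frac{\log n}{n}\Big).$$

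Either the process stops by time $s_0$, or it must reach the level $g(z+s_0)$ before stopping. Therefore

$$p(z,g(z)-y)\le P\Big(\max_{s\le s_0}\sqrt{2a}B_s\ge y\Big)+e^{-(y+G)/\sqrt a}.$$

Integrating against $e^y\,dy$ and using $a<1$,

$$J=O(\sqrt{s_0})+O\big((\log n/n)^{1/\sqrt a}\big)=o(1/n).\qquad∎$$
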